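# Wild Bootstrap Imputation of Censoring Times: An Exact Time Change and Martingale Inference for Right-Censored Competing Risks Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fine–Gray model, a subject with a competing event stays at risk until a censoring time that is usually not recorded. The martingale theory of the wild bootstrap therefore covers only censoring-complete data. We show that the wild bootstrap itself removes this restriction.

Consider counting processes with known relative intensities and an unknown common baseline. For every sample size, a time change by one wild bootstrap replicate of the Breslow estimator turns them into independent Poisson processes, provided the multipliers are centered exponential. No other multiplier law has this property.

Now let censoring follow a Cox model in baseline covariates, and assume boundedness and stability conditions on a finite time window. After one imputation from a replicate of that model, smooth counting process-based statistics have the same limit law as if all censoring times had been recorded. Martingale wild bootstrap bands are then asymptotically exact, and the subjects need not be independent. Inverse probability weighting, or averaging many imputations, lowers the asymptotic covariance from $W$ to $W-B$, where $B$ is the between-imputation covariance. Rubin's rule returns $W+B$. For the weighted estimator the martingale bands are conservative, and correlated multipliers make them asymptotically exact again.

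## 1 Introduction

A patient admitted to intensive care may die there or be discharged alive. To predict the risk of death over time, one needs a cumulative incidence curve together with a time-simultaneous confidence band. The model of Fine and Gray (1999) is the usual tool for this. In it, a discharged patient remains in the risk set until follow-up would have ended. If that time is known for everybody, the data are called censoring-complete, and the estimators inherit the martingale structure of the Cox model.

The wild bootstrap of Lin, Wei and Ying (1993) and Lin (1997) exploits this structure by attaching a random multiplier to each event. Beyersmann, Di Termini and Pauly (2013) allowed general multiplier laws. Dietrich, Dobler and de Gunst (2023a) gave a unified theory and applied it to the censoring-complete Fine–Gray model. They note that ordinary right-censoring lies outside their theory, because the score is no longer a martingale. Shared frailties are excluded as well.

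Two remedies are in use.

- **Weighting.** Fine and Gray (1999) use inverse probability of censoring weights, and He et al. (2016) let the weights depend on covariates. Their variance formulas come from expansions for independent subjects. Geskus (2011) proposed to treat the weighted fit like an ordinary Cox fit.
- **Imputation.** Ruan and Gray (2008) impute the missing censoring times and pool the results by the rules of Rubin (1987). Dietrich, Dobler and de Gunst (2023b) combine imputation from a fitted censoring distribution with the wild bootstrap.

We ask whether an imputation can restore the martingale structure, and what the martingale bootstrap estimates when it is used with either remedy. The answers are as follows.

1. Meyer's random time change theorem remains exactly true, in finite samples, when the unknown baseline is replaced by an exponential wild bootstrap replicate of its estimator (Theorem 3.1).
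2. If the relative censoring risks are known, for instance because censoring does not depend on covariates, data imputed from such a replicate can be coupled with a genuine censoring-complete sample. The estimators from the two samples differ by $o_p(n^{-1/2})$. Neither independent subjects nor a martingale model is needed for this (Theorem 3.3 and Corollary 3.4).
3. For a martingale model with a Cox model for censoring, we find the joint limit of the weighted estimator and any fixed number of imputed estimators (Theorem 4.1). This tells us when the martingale bands are exact (Theorem 5.1) and how to correct them (Theorem 5.2).

Several ingredients have predecessors. The time change with the true compensator is due to Meyer (1971); see also Aalen and Hoem (1978). That the order of events is free of the baseline underlies the rank likelihood of Kalbfleisch and Prentice (1973). Without covariates, the exponential replicate corresponds to the beta product of Fay, Brittain and Proschan (2013) and to the fiducial bound of Cui and Hannig (2019).

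Meng (1994) showed that Rubin's variance can be too large. Wang and Robins (1998) and Robins and Wang (2000) derived the variance of imputation estimators for parametric imputation models and independent data. Pierce (1982) showed that estimating a nuisance parameter can reduce variance. To our knowledge, the exact time change, the coupling, and the resulting theory for processes are new.

Section 2 describes the data and the statistics. Section 3 contains the time change and the coupling, Section 4 the joint limit, and Section 5 the confidence bands. Examples follow in Section 6 and a discussion in Section 7. The proofs are collected in the appendix.

## 2 General Set-Up and Counting Process-Based Estimators

We work on $\mathcal T=[0,\tau]$, and $\|\cdot\|$ is the supremum norm over time and coordinates. Weak convergence $\Rightarrow$ and the symbol $o_p(1)$ refer to this norm. Conditional weak convergence is meant in probability.

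A sequence of processes $Z_n$ is *C-tight* if, for every $\varepsilon>0$, there is a finite set $\mathcal N$ of $C^1$ functions with
$$\limsup_n P\Big(\min_{\eta\in\mathcal N}\|Z_n-\eta\|>\varepsilon\Big)\le\varepsilon .$$
This is the usual asymptotic tightness with continuous limits.

### 2.1 The data

Let $\mathcal H$ be the $\sigma$-field of everything that would happen to the $n$ subjects without censoring. Subject $i$ has a counting process $N_i$, a terminal time $T_i$ after which $N_i$ does not jump, and a baseline covariate $x_i\in\mathbb R^d$. All of these are $\mathcal H$-measurable.

The censoring time $C_i$ is seen only if it comes first. Put
$$\tilde T_i=\min(T_i,C_i,\tau),\qquad \delta_i=1\{C_i<T_i\wedge\tau\},\qquad N_i^c(t)=\delta_i1\{\tilde T_i\le t\},$$
$$Q_n(t,\gamma)=\frac1n\sum_{i}1\{\tilde T_i\ge t\}e^{\gamma^\top x_i}.$$

**Assumption 2.1.**

(i) The $x_i$ are uniformly bounded. Given $\mathcal H$, the $C_i$ are independent with
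$$\pi_i(t):=P(C_i\ge t\mid\mathcal H)=e^{-r_iK(t)},\qquad r_i=e^{\gamma_0^\top x_i}.$$
Here $K$ is a nonrandom, absolutely continuous cumulative hazard with $K(\tau)<\infty$.

(ii) Uniformly in $t$ and in $\gamma$ near $\gamma_0$, the function $Q_n$ and its first two $\gamma$-derivatives converge in probability to a nonrandom function $q$ and its derivatives. The function $q$ is bounded away from zero, and
$$I=\int_0^\tau\nabla^2\log q(t,\gamma_0)\,q(t,\gamma_0)\,dK(t)$$
is positive definite.

The case $d=0$ is censoring that does not depend on covariates. All terms involving $\gamma$ are then omitted.

### 2.2 The statistics

A *weight system* $R=(R_1,\dots,R_n)$ consists of left-continuous, nonincreasing processes with values in $[0,1]$. Censoring-complete data correspond to $R_i^{cc}(t)=1\{C_i\ge t\}$.

Each subject carries $\mathcal H$-measurable vector processes $w_i(t)$ and $a_i(t,\beta)$, which are observed up to $\tilde T_i$. If the terminal event is observed, $a_i$ is known on all of $\mathcal T$. For a matrix-valued function $f$, define
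$$S_n(t,\beta;R)=\frac1n\sum_iR_i(t)a_i(t,\beta),$$
$$\Psi_n(t,\beta;R)=\frac1n\sum_i\int_0^tf\big(S_n(u,\beta;R)\big)w_i(u)R_i(u)\,dN_i(u).$$

The rows of $\Psi_n$ form two blocks, with subscripts $k$ and $g$. Let $\hat\beta[R]$ be a consistent root of $\Psi_{n,g}(\tau,\beta;R)=0$; one exists by Lemma A.3. We estimate $\theta=(\beta_0,X)$ by
$$\hat\theta[R]=\big(\hat\beta[R],\ \Psi_{n,k}(\cdot,\hat\beta[R];R)\big).$$
These are statistics of the kind studied by Dietrich et al. (2023a), with integrands that depend smoothly on risk set averages. The parameter $\beta$ may be absent.

**Assumption 2.2.**

(i) The $w_i$ and the $\mathcal H$-measurable rates $\lambda_i\ge0$ are uniformly bounded, and $n^{-1}\sum_iN_i(\tau)^2=O_p(1)$.

(ii) For $\beta$ near $\beta_0$, the $a_i$ and their first two $\beta$-derivatives are uniformly bounded. In $t$, both $a_i$ and $Da_i$ are left-continuous and of uniformly bounded variation. The function $f$ is $C^2$ on an open set $\mathcal O$.

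(iii) Uniformly in $t$ and in probability,
$$\frac1n\sum_i\pi_ia_i(\cdot,\beta_0)\to s,\qquad \frac1n\sum_i\pi_iDa_i(\cdot,\beta_0)\to\dot s,\qquad \frac1n\sum_i\int_0^\cdot\pi_iw_i\lambda_i\,du\to v .$$
The limits are nonrandom, and $s$ stays in a compact subset of $\mathcal O$. Let $J(t)$ have the columns $\int_0^tDf(s)[\dot s_j]\,dv$. Its block $J_g(\tau)$ is invertible.

(iv) The function $X=\int_0^\cdot\dot X\,du$ is nonrandom. For every weight system with $S_n(t,\beta_0;R)\in\mathcal O$,
$$f\big(S_n(t,\beta_0;R)\big)\,\frac1n\sum_iR_i(t)w_i(t)\lambda_i(t)=\begin{pmatrix}\dot X(t)\\0\end{pmatrix}.$$

Part (iv) says that the estimating functions are centered for every risk set. The estimators are driven by the residual process
$$M_n[R](t)=n^{-1/2}\sum_i\int_0^tR_i\,d\xi_i,\qquad \xi_i(t)=\int_0^tw_i\,(dN_i-\lambda_i\,du).\tag{1}$$

For a path $m$, define $D=\int_0^\cdot f(s)\,dm$ through integration by parts, and set
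$$Lm=(b,\ D_k+J_kb),\qquad b=-J_g(\tau)^{-1}D_g(\tau).\tag{2}$$
The map $L$ is linear and bounded. Lemma A.3 gives $\sqrt n(\hat\theta[R]-\theta)=LM_n[R]+o_p(1)$ for the weight systems used below.

**Assumption 2.3.**

(i) There is a filtration $\mathcal F$, contained in $\mathcal H$, in which $N_i$ has intensity $\lambda_i$, the $w_i$ are predictable, and the $x_i$ are $\mathcal F(0)$-measurable. The $N_i$ have no common jumps. Moreover, $n^{-1}\sum_i\int_0^t\pi_iw_i^{\otimes2}\lambda_i\,du\to V(t)$ in probability for each $t$, with $V$ nonrandom.

(ii) Let $\ell_i(t)=w_i(t)\lambda_i(t)1\{t>T_i\}$. For all $u,u'$, the empirical distribution of $(T_i\wedge\tau,x_i,\ell_i(u),\ell_i(u'))$ converges weakly in probability to a nonrandom law.

The $T_i$ need not be $\mathcal F$-stopping times. In the Fine–Gray model, $\mathcal F$ ignores the competing events.

The following benchmark is the censoring-complete limit theorem of Dietrich et al. (2023a), in the present notation.

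**Lemma 2.4.** *Under Assumptions 2.1, 2.2 and 2.3(i), $M_n[R^{cc}]\Rightarrow M$, a continuous Gaussian martingale with variance function $V$. Moreover, $\sqrt n(\hat\theta[R^{cc}]-\theta)\Rightarrow Z:=LM$.*

*Proof.* See Appendix A.1.

We write $W$ for the covariance function of $Z$.

## 3 The Wild Bootstrap as an Exact Time Change

The first result does not depend on the set-up of Section 2.

Let $\tilde N_1,\dots,\tilde N_n$ be nonexplosive counting processes on $\mathcal T$ without common jumps. Suppose that, in a filtration $\tilde{\mathcal F}$, their compensators are $\int\rho_i\,d\tilde K$. Here the $\rho_i\ge0$ are predictable, and $\tilde K$ is continuous, adapted and nondecreasing. Denote the pooled jump times by $t_1<t_2<\cdots$.

Take i.i.d. multipliers $G_k\ge-1$, independent of $\tilde{\mathcal F}(\tau)$. The wild bootstrap version of the Breslow estimator of the $i$-th compensator is
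$$\Lambda_i^*(t)=\sum_{t_k\le t}(1+G_k)\frac{\rho_i(t_k)}{\sum_l\rho_l(t_k)} .$$
Let $\Pi_i^*$ consist of the points $\Lambda_i^*(t)$, for $t$ a jump time of $\tilde N_i$. Continue it on $(\Lambda_i^*(\tau),\infty)$ with a fresh, independent unit-rate Poisson process.

**Theorem 3.1 (exact time change).** *If $1+G_k$ is standard exponential, then, for every $n$, the $\Pi_1^*,\dots,\Pi_n^*$ are independent unit-rate Poisson processes, independent of $\tilde{\mathcal F}(0)$. No other multiplier law has this property for all such models.*

*Proof.* See Appendix A.2.

The baseline $\tilde K$ is not used in the construction. We apply the theorem to the *censoring* processes.

Let $\hat\gamma$ be the partial likelihood estimator of the censoring model, and let $n\hat I$ be its observed information. Put
$$\hat K(t,\gamma)=\frac1n\sum_j\int_0^t\frac{dN_j^c(u)}{Q_n(u,\gamma)},\qquad K^*(t,\gamma)=\frac1n\sum_j\int_0^t\frac{(1+G_j)\,dN_j^c(u)}{Q_n(u,\gamma)} .$$

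**Scheme 3.2 (wild imputation).** All draws are independent.

(i) Draw i.i.d. multipliers $G_j\ge-1$ with mean $0$ and variance $\sigma^2<\infty$. Draw $\gamma^*$ from $N(\hat\gamma,\sigma^2(n\hat I)^{-1})$.

(ii) If $\delta_i=1$, keep $C_i^*=C_i$. Otherwise draw a standard exponential $E_i$, and let
$$C_i^*=\inf\big\{t>\tilde T_i:\ e^{\gamma^{*\top}x_i}\big[K^*(t,\gamma^*)-K^*(\tilde T_i,\gamma^*)\big]\ge E_i\big\},\qquad\inf\emptyset=\infty .$$

(iii) Use the weights $R_i^*(t)=1\{C_i^*\ge t\}$.

Centered exponential multipliers have $\sigma=1$. The choice $\sigma=0$ is imputation from the fitted censoring distribution.

**Theorem 3.3 (coupling).** *Let Assumption 2.1 hold. Run Scheme 3.2 with centered exponential multipliers and with $\gamma^*$ replaced by $\gamma_0$. Then there are variables $C_i^\circ$, with weights $R_i^\circ(t)=1\{C_i^\circ\ge t\}$, that have the following properties.*

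*(i) For every $n$, the vectors $(C_i^\circ)_{i\le n}$ and $(C_i\wedge\tau)_{i\le n}$ have the same conditional law given $\mathcal H$.*

*(ii) Let $\xi_i$ be any $\mathcal H$-measurable right-continuous processes with $\xi_i(0)=0$ and total variations $|\xi_i|$. If*
$$\frac1n\sum_i|\xi_i|^2=O_p(1)\qquad\text{and}\qquad\Big\|\frac1n\sum_i\int_0^\cdot r_i\pi_i\,d\xi_i\Big\|=o_p(1),\tag{3}$$
*then*
$$\Big\|n^{-1/2}\sum_i\int_0^\cdot(R_i^*-R_i^\circ)\,d\xi_i\Big\|=o_p(1).$$

*Proof.* See Appendix A.2.

For $d=0$, the scheme in this theorem involves no unknown quantity. Condition (3) is only a law of large numbers, so it allows very general dependence between subjects.

**Corollary 3.4.** *In the setting of Theorem 3.3, let Assumption 2.2 hold. Suppose that the residuals in (1) satisfy (3) and that $M_n[R^{cc}]$ is C-tight. Then*
$$\sqrt n\,\big\|\hat\theta[R^*]-\hat\theta[R^\circ]\big\|=o_p(1).$$
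*Under Assumption 2.3(i), these two suppositions hold, and $M_n[R^*]$ differs by $o_p(1)$ from the exact martingale $M_n[R^\circ]$.*

*Proof.* See Appendix A.2.

Thus the martingale that is lost under ordinary right-censoring reappears on the enlarged probability space.

## 4 A Weak Convergence Result for Weighted and Imputed Data

From now on $\gamma_0$ is unknown. For a vector $\gamma$ and a cumulative hazard $H$, define
$$\omega_i(t;\gamma,H)=1\{\tilde T_i\ge t\}+(1-\delta_i)1\{\tilde T_i<t\}\exp\big\{-e^{\gamma^\top x_i}[H(t-)-H(\tilde T_i)]\big\}.$$
The inverse probability weights are $\bar R=\omega(\cdot\,;\hat\gamma,\hat K(\cdot,\hat\gamma))$. Let $R^{*1},R^{*2},\dots$ be independent runs of Scheme 3.2.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold. There are covariance functions $B_0$ and $B_1$, which do not depend on the multiplier law, such that for every fixed $m$,*
$$\sqrt n\big(\hat\theta[\bar R]-\theta,\ \hat\theta[R^{*1}]-\theta,\dots,\hat\theta[R^{*m}]-\theta\big)\Rightarrow\big(\bar Z,\ \bar Z+Z_1,\dots,\bar Z+Z_m\big).$$
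*The processes $\bar Z,Z_1,\dots,Z_m$ are independent, centered, continuous and Gaussian, with*
$$\operatorname{Cov}\bar Z=W-B_0-B_1,\qquad \operatorname{Cov}Z_j=B_0+\sigma^2B_1 .$$
*Conditionally on the observed data, $\sqrt n(\hat\theta[R^{*1}]-\hat\theta[\bar R])\Rightarrow Z_1$.*

*Proof.* See Appendix A.3.

The term $B_0$ comes from the variables $E_i$, and $B_1$ comes from the uncertainty about the censoring model. Both are specified in (9) below.

Let $\hat\theta_m$ be the mean of $m$ imputed estimators, and put $\hat\theta_\infty=\hat\theta[\bar R]$. The asymptotic covariance of $\hat\theta_m$ is
$$\Sigma_m=W-\Big(1-\frac1m\Big)B_0-\Big(1-\frac{\sigma^2}m\Big)B_1 .\tag{4}$$
For $m=\sigma=1$ this equals $W$. For $\sigma\le1$ it never exceeds $W$. An analyst who knows all censoring times and uses $\hat\theta[R^{cc}]$ is therefore asymptotically no better off than one who discards the times after terminal events and imputes them.

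**Remark 4.2 (Rubin's rule).** Let $\sigma=1$ and $B=B_0+B_1$, and consider a real component of $\theta$. The martingale variance estimator within each imputed data set estimates $W$. By Theorem 4.1, the scaled variance between imputations converges in law to $B\chi^2_{m-1}/(m-1)$. Rubin's rule thus targets $W+(1+1/m)B$, whereas the true variance is $W-(1-1/m)B$.

**Remark 4.3.** For $d=0$, the cumulative hazard $-\log\hat\pi$ of the Kaplan–Meier censoring estimator $\hat\pi$ differs from $\hat K$ by $O_p(1/n)$. By (6) below, Theorem 4.1 therefore also covers the weights of Fine and Gray, and Kaplan–Meier imputation with $\sigma=0$.

## 5 Time-Simultaneous Confidence Bands

Number the observed jumps of the $N_i$. Let jump $j$ occur at time $u_j$ and belong to subject $i_j$. For multipliers $\zeta_j$, put
$$M_n^\sharp(t)=n^{-1/2}\sum_{u_j\le t}\zeta_jw_{i_j}(u_j),\qquad Z_n^\sharp=\hat LM_n^\sharp .$$
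Here $\hat L$ is the map (2) with $f(s)$ and $J$ replaced by $f(S_n(\cdot,\hat\beta[R];R))$ and $D\Psi_n(\cdot,\hat\beta[R];R)$. The weight system $R$ may be $\bar R$ or any $R^{*j}$. This is the martingale wild bootstrap in its linear form, computed as though the data were censoring-complete.

Let $\nu$ be a seminorm that is continuous for $\|\cdot\|$, such as a weighted supremum over an interval. Let $\hat c$ be the conditional $(1-\alpha)$-quantile of $\nu(Z_n^\sharp)$, where $0<\alpha<1$.

**Theorem 5.1.** *Let Assumptions 2.1–2.3 hold, and let the $\zeta_j$ be i.i.d. with mean $0$ and variance $1$. Then $Z_n^\sharp\Rightarrow Z$, conditionally on the data and the imputations.*

*Suppose further that $\nu(Z)$ is not almost surely zero, that $\sigma\le1$, and that $m\in\mathbb N\cup\{\infty\}$. Then*
$$\lim_nP\big(\sqrt n\,\nu(\hat\theta_m-\theta)\le\hat c\big)\ge1-\alpha .$$
*Equality holds if and only if $\nu$ vanishes almost surely at the centered Gaussian process with covariance $W-\Sigma_m$. In particular, it holds for $m=\sigma=1$.*

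*Proof.* See Appendix A.4.

One wild imputation therefore gives asymptotically exact bands with the bootstrap unchanged. However, the estimator is then randomized. The weighted estimator is not randomized and has a smaller covariance, so it is worth calibrating exactly.

To do so, take $\sigma=1$. For a linear functional $\varphi$, let $\hat b(\varphi)^{1/2}$ be the conditional median of
$$\sqrt n\,\big|\varphi(\hat\theta[R^*]-\hat\theta[\bar R])\big|\big/\Phi^{-1}(3/4).$$
For two coordinate evaluations $\varphi,\varphi'$, set
$$\hat B(\varphi,\varphi')=\tfrac14\big[\hat b(\varphi+\varphi')-\hat b(\varphi-\varphi')\big].$$
We use medians only to avoid moment conditions.

Now allow correlated multipliers $\zeta\sim N(0,P)$, and write $\hat W_P$ for the resulting conditional covariance function of $Z_n^\sharp$. Choose a measurable minimizer
$$\hat P\in\operatorname*{arg\,min}_{0\preceq P\preceq\mathrm{Id}}\big\|\hat W_P-(\hat W_{\mathrm{Id}}-\hat B)\big\|.\tag{5}$$
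All functions in (5) jump only at event times. Hence this is a finite semidefinite program, with no tuning parameter.

**Theorem 5.2.** *Under Assumptions 2.1–2.3, and with $\zeta\sim N(0,\hat P)$, we have $Z_n^\sharp\Rightarrow\bar Z$ conditionally. If $\nu(\bar Z)$ is not almost surely zero, then*
$$P\big(\sqrt n\,\nu(\hat\theta[\bar R]-\theta)\le\hat c\big)\to1-\alpha .$$

*Proof.* See Appendix A.4.

By the delta method and Slutsky's lemma, both theorems carry over to smooth transformations of $\theta$. They also carry over to uniformly consistent estimates of a bounded weight function in $\nu$.

## 6 Examples

**Example 6.1 (Fine–Gray model).** Let $T_i$ be the time of the first event of any type, and let $N_i$ count events of type 1. For baseline covariates $z_i$, put
$$w_i=\begin{pmatrix}1\\z_i\end{pmatrix},\qquad a_i(t,\beta)=(1-N_i(t-))e^{\beta^\top z_i}w_i,\qquad \lambda_i(t)=(1-N_i(t-))e^{\beta_0^\top z_i}\alpha_0(t),$$
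$$f(s_0,s_1)=\begin{pmatrix}1/s_0&0\\-s_1/s_0&\mathrm{Id}\end{pmatrix}.$$
Then $\hat\theta$ consists of the partial likelihood estimator and the Breslow estimator.

We have $n^{-1}\sum_iR_iw_i\lambda_i=S_n\alpha_0$ and $f(s)s=(1,0)^\top$. So Assumption 2.2(iv) holds with $X=\int\alpha_0$.

Suppose that the subjects are i.i.d., that $z_i$ and $\alpha_0$ are bounded, that $x_i$ is a function of $z_i$, and that $P(T_1>\tau)>0$. Suppose also that censoring satisfies Assumption 2.1(i) and that both information matrices are nonsingular. The remaining assumptions then follow from the law of large numbers and Lemma A.1. Theorems 5.1 and 5.2 give bands for the cumulative incidence function $1-\exp\{-e^{\beta_0^\top z}X(t)\}$ under ordinary right-censoring.

**Example 6.2 (shared frailty).** Let the subjects form i.i.d. clusters of a fixed size, with arbitrary dependence between the histories within a cluster. Suppose that the Fine–Gray model holds marginally, under the remaining conditions of Example 6.1 and with $d=0$.

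The $\xi_i$ need not be martingales in a joint filtration. They are, however, centered, mean-square continuous and of bounded variation. Lemma A.1, applied to clusters, gives (3). The central limit theorem for monotone processes (van der Vaart and Wellner, 1996, Example 2.11.16) gives C-tightness. By Corollary 3.4, one wild imputation reproduces the censoring-complete limit law, whatever the frailty distribution.

**Example 6.3 (size of the effect).** Take $\tau=3$ and no covariates.

- Competing events occur in $[0,1]$, with probability $1-p$.
- Censoring acts in $[1,2]$ and spares a fraction $g$ of the subjects.
- A fraction $\kappa$ of those without a competing event has an event of type 1 in $[2,3]$.

For the cumulative incidence $p\kappa$ at $\tau$, the delta method for binomial proportions gives
$$W=\frac{p\kappa(1-p\kappa)}g,\qquad W-B=\kappa^2p(1-p)+\frac{p\kappa(1-\kappa)}g .$$
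With $p=0.5$, $\kappa=0.9$ and $g=0.2$, the true variance of the weighted estimator is $0.4275$. The martingale variance is $1.2375$, and Rubin's rule with many imputations gives $2.0475$.

As $\kappa\to1$, the ratio $(W-B)/W$ tends to $g$. The uncorrected intervals can therefore be too long by an arbitrarily large factor.

## 7 Discussion

Censoring-completeness is not needed for martingale-based inference. One wild imputation reproduces the censoring-complete limit law. Averaging then removes the imputation noise, as in the Rao–Blackwell theorem. This is why the between-imputation covariance must be subtracted rather than added.

Only Theorem 3.1 and Theorem 3.3(i) are exact in finite samples. All coverage statements are asymptotic, and we have not studied small-sample behavior. The pathwise coupling requires known relative censoring risks; when they are estimated, we obtain equality of the limit laws. The censoring model must be correct, and the risk set contributions must be known after a terminal event. Left-truncation, and censoring that depends on internal time-varying covariates, are not covered.

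## Appendix A: Proofs

Write $\mathcal G=\mathcal H\vee\sigma(\tilde T_i,\delta_i:i\le n)$. The letter $c$ denotes constants that may change from line to line.

### A.1 Auxiliary results and the proof for Section 2

The first lemma is a known maximal inequality; see Pollard (1990).

**Lemma A.1.** *Let $f_i$ be independent real processes that are all left-continuous or all right-continuous. Let $V_i$ be $|f_i(0)|$ plus the total variation of $f_i$. Then*
$$E\Big\|\sum_i(f_i-Ef_i)\Big\|\le c\Big(\sum_iEV_i^2\Big)^{1/2}.$$

*Proof.* By the Jordan decomposition, we may assume that $f_i$ is nondecreasing with $0\le f_i\le V_i$. Symmetrize with random signs, and condition on the $f_i$.

The resulting process is sub-Gaussian for a semimetric whose square is
$$\sum_i(f_i(t)-f_i(t'))^2\le|F(t)-F(t')|,\qquad F=\sum_iV_if_i .$$
The range of $F$ lies in $[0,\bar V^2]$, where $\bar V^2=\sum_iV_i^2$. Hence $1+\varepsilon^{-2}$ balls of radius $\varepsilon\bar V$ cover $\mathcal T$. Dudley's entropy bound gives the conditional bound $c\bar V$, and Jensen's inequality completes the proof. ∎

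Put $e=\nabla\log q(\cdot,\gamma_0)$, and define
$$\Delta_n=n^{-1/2}\sum_i\int_0^\tau(x_i-e)\big(dN_i^c-1\{\tilde T_i\ge u\}r_i\,dK\big),$$
$$U_n=n^{-1/2}\sum_jG_j\int_0^\cdot\frac{dN_j^c}{Q_n(u,\gamma_0)} .$$

**Lemma A.2.** *Let Assumption 2.1 hold.*

*(i) We have $\Delta_n\Rightarrow N(0,I)$, $\ \sqrt n(\hat\gamma-\gamma_0)=I^{-1}\Delta_n+o_p(1)$, and $\hat I\to I$ in probability. The process $\sqrt n(\hat K(\cdot,\gamma_0)-K)$ is C-tight.*

*(ii) Given $\mathcal G$, $U_n\Rightarrow\sigma U$, where $U$ is a Gaussian martingale with variance function $\int_0^\cdot dK/q(\cdot,\gamma_0)$.*

*(iii) If $h_n=\sqrt n(\gamma_n-\gamma_0)=O_p(1)$, then*
$$\sqrt n\big(\hat K(\cdot,\gamma_n)-\hat K(\cdot,\gamma_0)\big)=-h_n^\top\int_0^\cdot e\,dK+o_p(1),$$
$$\sqrt n\big(K^*(\cdot,\gamma_n)-\hat K(\cdot,\gamma_n)\big)=U_n+o_p(1).$$

*Proof.* In the filtration $\mathcal H\vee\sigma(N_i^c(u):u\le t,\ i\le n)$, the $N_i^c$ follow a Cox model that satisfies the conditions of Andersen and Gill (1982). Part (i) and the first expansion in (iii) are their standard results; see also Andersen et al. (1993, Section VII.2).

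Given $\mathcal G$, the process $U_n$ is a partial sum of i.i.d. variables with coefficients of order $n^{-1/2}$. Its variance function converges to $\sigma^2\int dK/q$. The invariance principle under Lindeberg's condition gives (ii).

For the last expansion, expand $1/Q_n$ around $\gamma_0$. The linear term is $h_n^\top$ times $n^{-1}$ times a partial sum of the $G_j$, whose coefficients are bounded and $\mathcal G$-measurable. It is $o_p(1)$ by Kolmogorov's inequality. The remainder is $O_p(n^{-1/2})$. ∎

The integration by parts argument in the next lemma is similar to one in Lin et al. (2000).

**Lemma A.3.** *Let Assumptions 2.1 and 2.2 hold, and let $R$ be one of $R^{cc},R^\circ,\bar R,R^*$. If $M_n[R]$ is C-tight, then a consistent root exists with probability tending to one, and*
$$\sqrt n(\hat\theta[R]-\theta)=LM_n[R]+o_p(1).$$
*Moreover, $\hat Lm_n-Lm_n=o_p(1)$ for every C-tight sequence $m_n$ of paths of finite variation that start at $0$.*

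*Proof.* Let the $b_i$ be uniformly bounded $\mathcal H$-measurable processes. We first show that $n^{-1}\sum_i(R_i-\pi_i)b_i\to0$ in probability at each $t$. We also show that the convergence is uniform if the $b_i$ are left-continuous and of uniformly bounded variation.

- For $R^{cc}$, $R^\circ$ and $\omega(\cdot\,;\gamma_0,K)$, the weights are independent given $\mathcal H$, with means $\pi_i$. Chebyshev's inequality and Lemma A.1 apply.
- By Lemma A.2, the weights $\bar R$ and $\omega^*=\omega(\cdot\,;\gamma^*,K^*(\cdot,\gamma^*))$ differ from $\omega(\cdot\,;\gamma_0,K)$ by $o_p(1)$, uniformly in $i$ and $t$.
- Given $\mathcal G$, $\gamma^*$ and the multipliers, the $R_i^*$ are independent with means $\omega_i^*$. The same two inequalities apply again.

It follows that $S_n(\cdot,\beta_0;R)\to s$ and $DS_n(\cdot,\beta_0;R)\to\dot s$ uniformly, with uniformly bounded variations. Since $M_n[R]=O_p(1)$, we also get $n^{-1}\sum_i\int w_iR_i\,dN_i\to v$ uniformly, with variation $O_p(1)$. Integration by parts gives $D\Psi_n(\cdot,\beta_0;R)\to J$ uniformly. The second $\beta$-derivatives of $\Psi_n$ are $O_p(1)$ near $\beta_0$.

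By Assumption 2.2(iv), with probability tending to one,
$$\sqrt n\Big(\Psi_n(\cdot,\beta_0;R)-\begin{pmatrix}X\\0\end{pmatrix}\Big)=\int_0^\cdot f(S_n)\,dM_n[R].$$
The function $g_n=f(S_n)-f(s)$ is uniformly $o_p(1)$, and its total variation $|g_n|$ is $O_p(1)$. For a $C^1$ function $\eta$,
$$\Big\|\int_0^\cdot g_n\,dm_n\Big\|\le c\,(\|g_n\|+|g_n|)\,\|m_n-\eta\|+c\,\|g_n\|\,|\eta| .$$
Letting $\eta$ range over finite nets shows that the left side is $o_p(1)$ for C-tight $m_n$. Hence $f(S_n)$ may be replaced by $f(s)$ above.

In particular, $\Psi_{n,g}(\tau,\beta_0;R)=O_p(n^{-1/2})$. The inverse function theorem gives a locally unique root at distance $O_p(n^{-1/2})$ from $\beta_0$. A Taylor expansion yields the representation. The claim about $\hat L$ follows from the same bound, with $S_n$ evaluated at $\hat\beta[R]$. ∎

**Proof of Lemma 2.4.** The conditional law of the $C_i$ given $\mathcal H$ depends only on the $x_i$. Adding the $C_i$ to $\mathcal F(0)$ therefore leaves the intensities unchanged. So $M_n[R^{cc}]$ is a martingale with jumps of order $n^{-1/2}$.

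Its predictable variation is $n^{-1}\sum_i\int R_i^{cc}w_i^{\otimes2}\lambda_i\,du$. This converges to $V$, by Assumption 2.3(i) and Chebyshev's inequality given $\mathcal H$. Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) and Lemma A.3 finish the proof. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Put $t_0=0$, and put $t_k=\infty$ if there is no $k$-th jump. Let $j_k$ be the index of the process that jumps at $t_k$, and let $p_{ik}=\rho_i(t_k)/\sum_l\rho_l(t_k)$. The standard description of the marks of a multivariate counting process (Brémaud, 1981) gives
$$P(j_k=i\mid\tilde{\mathcal F}(t_k-))=p_{ik}\qquad\text{on }\{t_k\le\tau\}.$$

Fix bounded measurable functions $\phi_i\ge0$ with compact support in $[0,\infty)$. Define
$$\mathcal E_k=\exp\Big\{-\sum_{l\le k,\ t_l\le\tau}\phi_{j_l}\big(\Lambda_{j_l}^*(t_l)\big)+\sum_i\int_0^{\Lambda_i^*(t_k\wedge\tau)}(1-e^{-\phi_i(y)})\,dy\Big\}.$$
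Condition on $\tilde{\mathcal F}(t_{k+1}-)$ and $G_1,\dots,G_k$, and work on the event $\{t_{k+1}\le\tau\}$. Write $y_i=\Lambda_i^*(t_k)$ and $p_i=p_{i,k+1}$, and put
$$\psi(z)=\sum_i\int_{y_i}^{y_i+p_iz}e^{-\phi_i(y)}\,dy .$$
We have $\sum_ip_i=1$, and $1+G_{k+1}$ has density $e^{-z}$. The conditional mean of $\mathcal E_{k+1}/\mathcal E_k$ is therefore
$$\int_0^\infty e^{-z}\sum_ip_ie^{-\phi_i(y_i+p_iz)}\,e^{z-\psi(z)}\,dz=\int_0^\infty\psi'(z)e^{-\psi(z)}\,dz=1 .$$

Thus $(\mathcal E_k)$ is a bounded martingale that is eventually constant. Consequently $E[\mathcal E_\infty\mid\tilde{\mathcal F}(0)]=1$. Integrating out the Poisson continuations gives
$$E\Big[\exp\Big\{-\sum_i\sum_{y\in\Pi_i^*}\phi_i(y)\Big\}\,\Big|\,\tilde{\mathcal F}(0)\Big]=\exp\Big\{-\sum_i\int_0^\infty(1-e^{-\phi_i(y)})\,dy\Big\}.$$
This is the Laplace functional of independent unit-rate Poisson processes.

For the converse, take $n=1$, $\rho_1(t)=1-\tilde N_1(t-)$ and $\tilde K(t)=t$. With probability $1-e^{-\tau}$ the first point of $\Pi_1^*$ is $1+G_1$. Otherwise it is standard exponential. This mixture is standard exponential only if $1+G_1$ is. ∎

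**Proof of Theorem 3.3.** Write $K^*=K^*(\cdot,\gamma_0)$. Apply Theorem 3.1 to the $N_i^c$, with $\tilde{\mathcal F}(0)=\mathcal H$ and $\rho_i(t)=r_i1\{\tilde T_i\ge t\}$. The first points of the resulting Poisson processes are
$$E_i^*=r_iK^*(\tilde T_i)+(1-\delta_i)E_i .$$
Hence the $E_i^*$ are i.i.d. standard exponential and independent of $\mathcal H$.

Define $C_i^\circ=\sup\{t\le\tau:r_iK(t)\le E_i^*\}$. This proves (i). It also gives
$$R_i^\circ(t)=1\{E_i^*\ge r_iK(t)\},\qquad R_i^*(t)=1\{E_i^*>r_iK^*(t-)\}.$$
The second identity is checked separately for $\delta_i=0$ and $\delta_i=1$. In the latter case it uses that $K^*$ has a positive jump at $C_i$.

We turn to (ii), for real-valued $\xi_i$. By Lemma A.2, the process $\eta_n=\sqrt n(K^*(\cdot-)-K)$ is C-tight. Fix $\varepsilon>0$, take a corresponding finite net, and add the constant $\varepsilon$ to each of its members.

For large $n$, with probability at least $1-2\varepsilon$, some member $\eta$ then satisfies $\eta_n\le\eta\le\eta_n+2\varepsilon$. This implies $K+\eta/\sqrt n\ge0$. We consider only members with this last, nonrandom, property. For such $\eta$, put
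$$R_i^\eta(t)=1\big\{E_i^*\ge r_i\big(K(t)+\eta(t)/\sqrt n\big)\big\}.$$

*Comparison of $R^\eta$ with $R^\circ$.* Given $\mathcal H$, the processes $f_i=\int_0^\cdot(R_i^\eta-R_i^\circ)\,d\xi_i$ are independent. For each $t$,
$$P\big(R_i^\eta(t)\ne R_i^\circ(t)\mid\mathcal H\big)\le c\|\eta\|n^{-1/2}.$$
By the Cauchy–Schwarz inequality, the squared variation of $f_i$ has conditional mean at most $c\|\eta\|n^{-1/2}|\xi_i|^2$. Lemma A.1 and (3) give
$$n^{-1/2}\Big\|\sum_i\big(f_i-E[f_i\mid\mathcal H]\big)\Big\|=O_p(n^{-1/4}).$$
A Taylor expansion of the exponential survival function gives
$$n^{-1/2}\sum_iE[f_i\mid\mathcal H]=-\int_0^\cdot\eta\,d\Xi_n+O_p(n^{-1/2}),\qquad \Xi_n=\frac1n\sum_i\int_0^\cdot r_i\pi_i\,d\xi_i .$$
This is $o_p(1)$, by (3) and integration by parts.

*Comparison of $R^*$ with $R^\eta$.* On the event $\|\eta_n-\eta\|\le2\varepsilon$, we have $|R_i^*-R_i^\eta|\le\chi_i$, where
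$$\chi_i(t)=1\big\{|E_i^*-r_i(K(t)+\eta(t)/\sqrt n)|\le2r_i\varepsilon/\sqrt n\big\}.$$
Given $\mathcal H$, the variable $n^{-1/2}\sum_i\int\chi_i\,|d\xi_i|$ has mean at most $c\varepsilon n^{-1}\sum_i|\xi_i|$. Its conditional variance is at most $c\varepsilon n^{-3/2}\sum_i|\xi_i|^2$, which is $o_p(1)$. Its maximum over the finite net is therefore at most $c\varepsilon n^{-1}\sum_i|\xi_i|+o_p(1)$, where $c$ does not depend on the net.

Combining the two comparisons and letting $\varepsilon\downarrow0$ proves (ii). ∎

We note for later use that this proof allows $r_i$ and $K$ to depend on $n$. It needs only that the $r_i$ are uniformly bounded, that $\eta_n$ is C-tight, and that (3) holds.

**Proof of Corollary 3.4.** By Theorem 3.3(i), $M_n[R^\circ]$ has the same law as $M_n[R^{cc}]$. By part (ii), $M_n[R^*]=M_n[R^\circ]+o_p(1)$. Both sequences are thus C-tight, and Lemma A.3 gives the first claim.

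Under Assumption 2.3(i), $\Xi_n$ is an $\mathcal F$-martingale with variance $O(1/n)$. Hence (3) follows from Doob's inequality and Assumption 2.2(i). C-tightness follows from Lemma 2.4. The martingale property of $M_n[R^\circ]$ follows as in the proof of that lemma. ∎

### A.3 Proof for Section 4

**Proof of Theorem 4.1.** The weights $\bar R_i$, $R_i^*$ and $\omega_i$ all agree on $[0,T_i]\cap\mathcal T$. After $T_i$, we have $d\xi_i=-\ell_i\,du$.

*Step 1: dependence on the censoring model.* Let $h_n=\sqrt n(\gamma_n-\gamma_0)=O_p(1)$, and let $\eta_n=\sqrt n(H_n-K)$ be C-tight. A Taylor expansion of the exponential in $\omega_i$ gives
$$M_n[\omega(\gamma_n,H_n)]-M_n[\omega(\gamma_0,K)]=A_n(h_n,\eta_n)+O_p(n^{-1/2}),$$
where $A_n(h,\eta)(t)$ is
$$\int_0^t\frac1n\sum_i\ell_i(u)\,\omega_i(u;\gamma_0,K)\,r_i\big\{\eta(u)-\eta(T_i)+h^\top x_i[K(u)-K(T_i)]\big\}\,du .$$
The linear maps $A_n$ are uniformly bounded.

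Fix $h$ and a continuous $\eta$. By Chebyshev's inequality given $\mathcal H$, we may replace $\omega_i$ by $\pi_i$ in the integrand. By Assumption 2.3(ii), the integrand then converges in probability for each $u$. Dominated convergence gives $A_n(h,\eta)\to A(h,\eta)$ uniformly. Here $A$ is the nonrandom bounded linear map obtained by integrating against the limit laws. Finite nets now give
$$M_n[\omega(\gamma_n,H_n)]=M_n[\omega(\gamma_0,K)]+A(h_n,\eta_n)+o_p(1).\tag{6}$$

Define
$$Y_n=M_n[\omega(\gamma_0,\hat K(\cdot,\gamma_0))],\qquad A_1h=A\Big(h,-h^\top\!\int_0^\cdot e\,dK\Big).$$
By (6) and Lemma A.2,
$$M_n[\bar R]=Y_n+A_1I^{-1}\Delta_n+o_p(1).\tag{7}$$

*Step 2: the imputation noise.* Run Scheme 3.2 with $\gamma^*=\gamma_n$, where $h_n=O_p(1)$ and $\gamma_n$ is independent of the $E_i$. Put $\omega^*=\omega(\gamma_n,K^*(\cdot,\gamma_n))$ and
$$\Gamma_n=M_n[R^*]-M_n[\omega^*]=-\int_0^\cdot n^{-1/2}\sum_i(R_i^*-\omega_i^*)\,\ell_i\,du .$$
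Given $\mathcal G$, $\gamma_n$ and the multipliers, the summands are independent, centered and uniformly bounded. For $u\le u'$, the conditional covariance of the integrand is
$$\frac1n\sum_i\ell_i(u)\ell_i(u')^\top\omega_i^*(u')\big(1-\omega_i^*(u)\big).$$
As in Step 1, this differs by $o_p(1)$ from
$$\frac1n\sum_i\ell_i(u)\ell_i(u')^\top\pi_i(u')\Big(1-\frac{\pi_i(u)}{\pi_i(T_i\wedge\tau)}\Big).$$
The latter has a nonrandom limit by Assumption 2.3(ii).

Lindeberg's theorem gives the conditional finite-dimensional limits of $\Gamma_n$. The derivative of $\Gamma_n$ has a bounded expected squared $L^2$ norm, so the Arzelà–Ascoli theorem gives tightness. Thus, conditionally, $\Gamma_n\Rightarrow\Gamma$, a centered continuous Gaussian process with nonrandom covariance. Together with (6) and Lemma A.2,
$$M_n[R^*]=Y_n+A_1h_n+A(0,U_n)+\Gamma_n+o_p(1).\tag{8}$$

Let $\Gamma$, $U$ and $H\sim N(0,I^{-1})$ be independent, and define
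$$B_0=\operatorname{Cov}(L\Gamma),\qquad B_1=\operatorname{Cov}\big(L[A(0,U)+A_1H]\big).\tag{9}$$
With the $\gamma^*$ of Scheme 3.2, equations (7) and (8) show that, given $\mathcal G$,
$$M_n[R^*]-M_n[\bar R]\Rightarrow\Gamma+\sigma\big(A(0,U)+A_1H\big).\tag{10}$$

*Step 3: the limit of the weighted process.* We identify this limit by comparison with the exact coupling.

Fix $h\in\mathbb R^d$. Let $P_{n,h}$ leave the law of the histories unchanged, and give the censoring times the parameters
$$\gamma_{n,h}=\gamma_0+h/\sqrt n,\qquad K_{n,h}=\int_0^\cdot e^{-h^\top e(u)/\sqrt n}\,dK(u).$$
Expanding the counting process likelihood on $\mathcal G$ gives
$$\log\frac{dP_{n,h}}{dP}=h^\top\Delta_n-\tfrac12h^\top Ih+o_p(1).$$
The measures are therefore mutually contiguous on $\mathcal G$. They remain so when the auxiliary draws are added.

Run the scheme with exponential multipliers and $\gamma^*=\gamma_{n,h}$. We check that the proof of Theorem 3.3 applies under $P_{n,h}$.

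- The process $\sqrt n(K^*(\cdot,\gamma_{n,h})-K_{n,h})$ is C-tight, by Lemma A.2 and contiguity.
- Condition (3) holds by the martingale argument in the proof of Corollary 3.4.

The proof of Lemma 2.4 applies too, since the $\pi_i$ change only by $O(n^{-1/2})$. Consequently $M_n[R^*]\Rightarrow M$ under $P_{n,h}$. Taking $h=0$ in (8) shows that $Y_n$ is C-tight under $P$.

Let $\varphi$ be a finite linear combination of coordinate evaluations. Write $\varphi(A_1h)=a^\top h$, and put
$$v_\varphi=\operatorname{Var}\varphi(M)-\operatorname{Var}\varphi(\Gamma)-\operatorname{Var}\varphi(A(0,U)).$$
By contiguity, (8) and the conditional limits of $U_n$ and $\Gamma_n$ remain valid under $P_{n,h}$. Since $Y_n$ is $\mathcal G$-measurable, the characteristic function in (8) factorizes asymptotically. This gives
$$E_{n,h}\,e^{\mathrm i\varphi(Y_n)}\to\exp\big(-\mathrm ia^\top h-v_\varphi/2\big).$$

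Let $(Y,\Delta)$ be a subsequential limit of $(\varphi(Y_n),\Delta_n)$ under $P$. Le Cam's third lemma yields
$$E\exp\big(\mathrm iY+h^\top\Delta-\tfrac12h^\top Ih\big)=\exp\big(-\mathrm ia^\top h-v_\varphi/2\big),\qquad h\in\mathbb R^d .$$
Both sides are entire functions of $h$. As in Bickel's proof of Hájek's convolution theorem, we may substitute a complex value, here $h=\mathrm iI^{-1}a$. We obtain
$$E\exp\big(\mathrm i(Y+a^\top I^{-1}\Delta)\big)=\exp\big(-\tfrac12(v_\varphi-a^\top I^{-1}a)\big).$$

This holds for every $\varphi$. By (7) and C-tightness, $M_n[\bar R]$ converges to a centered continuous Gaussian process with covariance
$$\operatorname{Cov}M-\operatorname{Cov}\Gamma-\operatorname{Cov}\big(A(0,U)+A_1H\big).$$

*Step 4: conclusion.* The process $M_n[\bar R]$ is $\mathcal G$-measurable. Given $\mathcal G$, the differences (10) for distinct runs are independent, and their limit law is nonrandom. They therefore converge jointly with $M_n[\bar R]$ to independent limits.

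Lemma A.3 transfers this convergence to the estimators through $L$. Finally, the conditional law of $\hat\theta[R^*]-\hat\theta[\bar R]$ given $\mathcal G$ depends only on the observed data. This proves the last assertion. ∎

### A.4 Proofs for Section 5

We use two facts about a centered Gaussian element $Z'$ of a separable Banach space and a continuous seminorm $\nu$.

- For all $y$ and $c$, we have $P(\nu(Z'+y)\le c)\le P(\nu(Z')\le c)$ (Anderson, 1955).
- If $\nu(Z')$ is not almost surely zero, its distribution function is continuous and strictly increasing on $[0,\infty)$ (Davydov, Lifshits and Smorodina, 1998, Section 11).

**Proof of Theorem 5.1.** The conditional variance function of $M_n^\sharp$ is $n^{-1}\sum_i\int w_i^{\otimes2}R_i^{cc}\,dN_i$. It differs from the predictable variation in Lemma 2.4 by a martingale with variance $O(1/n)$. Hence it converges to $V$.

The invariance principle gives $M_n^\sharp\Rightarrow M$ conditionally, and Lemma A.3 gives $Z_n^\sharp\Rightarrow Z$. Thus $\hat c$ converges in probability to the $(1-\alpha)$-quantile $c_\alpha>0$ of $\nu(Z)$.

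By Theorem 4.1, the coverage tends to $P(\nu(Z')\le c_\alpha)$, where $Z'$ has covariance $\Sigma_m$. By (4), $Z$ has the law of $Z'+Z''$, where $Z''$ is independent of $Z'$ and has covariance $W-\Sigma_m$. Anderson's inequality gives the lower bound $1-\alpha$.

If $\nu(Z'')=0$ almost surely, equality holds. Otherwise $\nu(Z'')$ is unbounded. Since $P(\nu(Z'+y)\le c_\alpha)\to0$ as $\nu(y)\to\infty$, the inequality is then strict. ∎

**Proof of Theorem 5.2.** Conditional weak convergence in the supremum norm implies convergence of the laws of $\varphi(\cdot)$, uniformly over functionals $\varphi$ of bounded norm. The limits are centered normal with bounded variances, so the medians of the absolute values converge uniformly too. Theorems 4.1 and 5.1 therefore give
$$\|\hat B-B\|=o_p(1),\qquad\|\hat W_{\mathrm{Id}}-W\|=o_p(1).$$

We next show that the minimum in (5) is $o_p(1)$. Fix $\varepsilon>0$. By mean-square continuity, we can choose a finite vector $y(\cdot)$ of coordinate evaluations with two properties. First, $\Sigma=\operatorname{Cov}y(Z)$ is nonsingular. Second, with
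$$F(t)=\operatorname{Cov}(Z(t),y(Z))\,\Sigma^{-1},$$
every coordinate of $Z(t)-F(t)y(Z)$ has variance at most $\varepsilon^2$.

Since $\operatorname{Cov}\bar Z\preceq W$, the same variance bound holds for $\bar Z(t)-F(t)y(\bar Z)$. Also $\bar\Sigma=\operatorname{Cov}y(\bar Z)\preceq\Sigma$. It follows that $F(t)\bar\Sigma F(t')^\top$ lies within $c\varepsilon$ of $(W-B)(t,t')$, uniformly in $t$ and $t'$.

Write $y(Z_n^\sharp)=O_n\zeta$, so that $O_nO_n^\top\to\Sigma$ in probability. The matrix
$$P_n=O_n^\top(O_nO_n^\top)^{-1/2}\,\Sigma^{-1/2}\bar\Sigma\,\Sigma^{-1/2}\,(O_nO_n^\top)^{-1/2}O_n$$
satisfies $0\preceq P_n\preceq\mathrm{Id}$. Moreover, $\hat W_{P_n}(t,t')\to F(t)\bar\Sigma F(t')^\top$ uniformly in probability. Thus the minimum in (5) is at most $c\varepsilon+o_p(1)$. Since $\varepsilon$ is arbitrary,
$$\|\hat W_{\hat P}-(W-B)\|=o_p(1).$$

The process $Z_n^\sharp$ is conditionally Gaussian, so its finite-dimensional laws converge to those of $\bar Z$. The modulus of continuity is a seminorm, and $\hat P\preceq\mathrm{Id}$. By Anderson's inequality, this modulus is stochastically no larger than it is with independent normal multipliers. Tightness therefore follows from Theorem 5.1.

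Hence $Z_n^\sharp\Rightarrow\bar Z$ conditionally. The coverage statement follows from Theorem 4.1 and the second Gaussian fact above. ∎
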